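\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Lfull}{\mathcal{L}_{\Prob}}
\newcommand{\Ladd}{\mathcal{L}_{\mathsf{add}}}
\newcommand{\Lmult}{\mathcal{L}_{\bullet}}
\newcommand{\Llow}{\mathcal{L}_{\mathsf{low}}}
\newcommand{\EEXP}{\mathsf{2EXP}}
\newcommand{\NEEXP}{\mathsf{N2EXP}}
\newcommand{\coNEEXP}{\mathsf{coN2EXP}}
\newcommand{\real}{\mathrm{real}}
\newcommand{\un}{\mathsf{unit}}
\newcommand{\sz}{\mathsf{size}}
\newcommand{\ct}{\mathsf{count}}

\title{Complexity of {\L}ukasiewicz Modal Logics\\ of Belief Functions and Convex Capacities}
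\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\L}ukasiewicz modal probabilistic logic, a box in front of a probability denotes a lower probability. We determine the cost of assuming that these lower probabilities are $k$-monotone, as convex capacities ($k=2$) and belief functions ($k=\infty$) are. For every $2\le k\le\infty$, local consequence in the additive language is $\coNEEXP$-complete. With the product connectives, over finitely branching frames, it is complete for the real RAM analogue of this class. Both lower bounds hold at modal depth one with a single $\mathsf{S5}$ modality. For finite $k\ge2$, even deciding whether rational values assigned to Boolean formulas extend to a $k$-monotone capacity is $\EEXP$-complete. The same problem is $\mathsf{NP}$-complete for belief functions and for arbitrary lower probabilities.
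\end{abstract}

\section{Introduction}\label{sec:intro}

The standard logics of uncertainty are no harder than Boolean logic. Satisfiability is $\mathsf{NP}$-complete for linear inequalities between probabilities or degrees of belief~\cite{FHM}, and between lower and upper probabilities~\cite{HP}. Matching bounds hold in the many-valued tradition of H\'ajek et al.~\cite{HGE}, where the measure of an event serves as a truth degree~\cite{Marchioni,BFKM}. Such bounds rest on small model properties: a short formula needs only a few sample points and a few measures.

Kozhemiachenko and Sedl\'ar~\cite{KS} study a \emph{modal} logic in this tradition. Each world carries a probability measure, and $\Box\Prob(\alpha)$ is the lower probability of $\alpha$ over the accessible worlds. They report $\mathsf{PSPACE}$-completeness of local consequence for an additive language over all frames and for a language with products over finitely branching frames (see also~\cite{KS26}), and they propose the study of stronger logics. Their lower probabilities are arbitrary. Much of the theory of uncertainty assumes more. Models of ambiguity aversion~\cite{Schmeidler} and robust statistics~\cite{HS} use \emph{convex capacities}, and the theory of evidence uses \emph{belief functions}~\cite{Dempster,Shafer}. These are the cases $k=2$ and $k=\infty$ of Choquet's $k$-monotone capacities~\cite{Choquet}.

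We determine the complexity of both consequence problems under each of these assumptions. We also treat the more basic \emph{coherence} problem, which asks whether a list of values for Boolean formulas extends to a capacity of the given kind.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $2\le k<\infty$ & $k=\infty$\\
\hline
coherence & $\EEXP$ & $\mathsf{NP}$ (known,~\cite{FHM})\\
additive consequence & $\coNEEXP$ & $\coNEEXP$\\
consequence with products, finite branching & $\coNEEXP_\real$ & $\coNEEXP_\real$\\
\hline
\end{tabular}
\end{center}
Each entry asserts completeness under polynomial-time reductions. Here $\EEXP$ and $\NEEXP$ are deterministic and nondeterministic time $2^{2^{\mathrm{poly}(n)}}$, and $\NEEXP_\real$ is the same time bound on the nondeterministic real RAMs of~\cite{BDLZ}. By the time hierarchy theorem, none of the five new entries lies in $\mathsf{EXP}$, and so none lies in $\mathsf{PSPACE}$. Our proofs do not use the bounds of~\cite{KS,KS26}.

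The modal lower bounds come from a fact about expressivity: over convex capacities, a single box can act as a \emph{universal quantifier over events}. There are doubly exponentially many events, and a short formula can impose a constraint on each of them.

Sections~\ref{sec:frames} and~\ref{sec:logic} introduce the frames and their logics. Section~\ref{sec:express} obtains the quantifier over events, and Section~\ref{sec:complexity} applies it to local consequence. Section~\ref{sec:coherence} treats coherence, which needs a different construction. Section~\ref{sec:conclusion} lists what remains open.

\section{Monotone probabilistic frames}\label{sec:frames}

A \emph{capacity} on a Boolean algebra $S$ is a monotone map $\nu:S\to[0,1]$ with $\nu(0)=0$ and $\nu(1)=1$. It is \emph{$k$-monotone} if, for all $X_1,\dots,X_k\in S$,
\[
\nu(X_1\vee\dots\vee X_k)\ \ge\sum_{\varnothing\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\,\nu\Big(\bigwedge_{i\in I}X_i\Big).
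\]
It is \emph{$\infty$-monotone}, or a \emph{belief function}, if this holds for every $k$. Throughout, $k\ge2$.

Let $\Omega$ be finite and $f:2^\Omega\to\mathbb R$. We call $f$ \emph{supermodular} if $f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, and \emph{submodular} if $-f$ is supermodular. We call $f$ \emph{totally monotone} if $f(X)=\sum_{Y\subseteq X}m(Y)$ for some \emph{masses} $m(Y)\ge0$, where $m(\varnothing)>0$ is allowed. For disjoint $A,X$, put $\Delta_Af(X)=\sum_{Y\subseteq A}(-1)^{|A\setminus Y|}f(X\cup Y)$. We use three standard facts~\cite{CJ,Shapley}.
\begin{itemize}
\item[(F1)] A function $f$ is supermodular iff $\Delta_Af\ge0$ for $|A|=2$. A capacity on $2^\Omega$ is $k$-monotone iff $\Delta_A\nu\ge0$ for $2\le|A|\le k$.
\item[(F2)] A capacity on $2^\Omega$ is a belief function iff it is totally monotone. By M\"obius inversion, every $f$ is a difference of two totally monotone functions.
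\item[(F3)] A $2$-monotone capacity on $2^\Omega$ is the pointwise minimum of finitely many probability measures.
\end{itemize}

\begin{definition}[$k$-monotone frames]
A \emph{probabilistic frame} is a tuple $\langle W,R,S,\mu\rangle$ consisting of a non-empty set $W$, relations $R_a\subseteq W\times W$ for $a$ in a non-empty countable index set, a Boolean algebra $S$, and finitely additive probability measures $\mu_w$ on $S$ for $w\in W$. If $R_a(w)\neq\varnothing$, the \emph{lower probability} at $w$ is
\[
\nu_{w,a}(X)=\inf\{\mu_u(X)\mid u\in R_a(w)\}.
\]
The frame is \emph{$k$-monotone} if all these lower probabilities are. It is \emph{finitely branching} if every $R_a(w)$ is finite.
\end{definition}

\begin{example}
One third of the balls in an urn are red. An agent knows that the others are either all black or all yellow. This gives two mutually accessible reflexive worlds with measures $(\frac13,\frac23,0)$ and $(\frac13,0,\frac23)$. The lower probability has mass $\frac13$ on $\{\text{red}\}$ and mass $\frac23$ on $\{\text{black},\text{yellow}\}$, so the frame is $\infty$-monotone. In contrast, the minimum of $(\frac12,\frac12,0,0)$ and $(0,0,\frac12,\frac12)$ is not $2$-monotone, as the events $\{1,3\}$ and $\{1,4\}$ show.
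\end{example}

\begin{remark}
Our probabilistic frames are the sample-independent frames of~\cite{KS}. The main definition there requires $S\subseteq2^W$. This makes no difference to the results in the table, since all our countermodels are finite and a finite algebra embeds into $2^W$ once we take enough disjoint copies of $W$. Corsi et al.~\cite{CFGH} also combine belief functions and lower probabilities in one modal logic. They represent a belief function as the probability of a boxed event, whereas we constrain the lower probability itself.
\end{remark}

\section{Modal logics of monotone frames}\label{sec:logic}

We use the language of~\cite{KS}, with rational constants taken as primitive and written in binary.

\begin{definition}[Language and semantics]
The language $\Lfull$ is given by
\[
\phi::=\Prob(\alpha)\mid r\mid\neg\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box_a\phi,
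\]
where $\alpha$ is a Boolean term and $r\in[0,1]\cap\mathbb Q$. The fragment $\Lmult$ omits $\to_\Pi$, and $\Ladd$ omits $\bullet$ as well.

A \emph{model} is a frame with a homomorphism $E$ from Boolean terms to $S$. At a world $w$, the value of $\Prob(\alpha)$ is $\mu_w(E(\alpha))$, and the value of $r$ is $r$. The connectives $\neg$, $\to$ and $\bullet$ compute $1-x$, $\min(1,1-x+y)$ and $xy$. The value of $x\to_\Pi y$ is $1$ if $x\le y$ and $y/x$ otherwise. The value of $\Box_a\phi$ is the infimum of the values of $\phi$ on $R_a(w)$, with $\inf\varnothing=1$.

A finite set $\Gamma$ \emph{entails} $\chi$ over a class of frames if, in every model on a frame of that class, $\chi$ has value $1$ at each world where all members of $\Gamma$ do.
\end{definition}

As usual, one defines $\oplus$, $\wedge$, $\vee$ and $\leftrightarrow$, which compute $\min(1,x+y)$, $\min$, $\max$ and $1-|x-y|$. We drop the index of $\Box$ when only one is used.

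\begin{convention}[Events]
Given finitely many variables, let $\Val$ be the set of their Boolean valuations. We identify a term with the subset of $\Val$ that it defines. In any model, $E$ induces a homomorphism $2^\Val\to S$, along which we regard $\mu_w$ and $\nu_{w,a}$ as functions on $2^\Val$. This preserves $k$-monotonicity. In a reduction, a set is \emph{definable} if a term for it can be computed in polynomial time.
\end{convention}

The $2$-monotone frames are exactly those that validate, for each index,
\begin{equation}\label{eq:axiom}
\big(\Box\Prob(p\vee q)\to\Box\Prob(q)\big)\to\big(\Box\Prob(p)\to\Box\Prob(p\wedge q)\big).
\end{equation}
Indeed, \eqref{eq:axiom} has value $1$ at worlds without successors. Elsewhere it has value $1$ iff $\nu(p)-\nu(p\wedge q)\le\nu(p\vee q)-\nu(q)$.

The usual construction of finite models keeps one witness for each boxed subformula~\cite{Hajek}. To preserve the frame condition, we also keep one for each event.

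\begin{proposition}\label{prop:trees}
Let $2\le k\le\infty$, and let $\Gamma\cup\{\chi\}$ have length $n$. Suppose that entailment of $\chi$ by $\Gamma$ fails on a $k$-monotone frame. If the formulas are in $\Lmult$, or if the frame is finitely branching, then it fails on a $k$-monotone frame with $S=2^\Val$ and $2^{2^{O(n)}}$ worlds.
\end{proposition}

\begin{proof}
The \emph{$j$-profile} of a world consists of its measure on $\Val$ and the values of the subformulas of modal depth at most $j$. Let $T_j$ be the set of $j$-profiles that occur in $k$-monotone models, and put $b=n+2^{|\Val|}$.

Suppose first that the formulas are in $\Lmult$, so that all connectives are continuous. We show by induction that $T_j$ is compact, and that each of its members occurs at the root of a $k$-monotone tree of height at most $j$ in which every node has at most $b$ successors per index. Only indices occurring in the formulas are used.

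The set $T_0$ is a continuous image of a simplex. For the step, consider the following data: a measure and, for each index, either the empty tuple or a $b$-tuple from $T_j$ whose measures have a $k$-monotone minimum. By (F1), these data form a compact set. Placing the corresponding trees below a new root gives a member of $T_{j+1}$ that depends continuously on the data.

Every member of $T_{j+1}$ arises in this way. Indeed, let $R_a(w)\neq\varnothing$. The closure of the set of $j$-profiles of worlds in $R_a(w)$ is a compact subset of $T_j$. In it, choose a minimiser of the measure of each event, and a minimiser of $\phi$ for each subformula $\Box_a\phi$ of depth at most $j+1$. These profiles, repeated if necessary, form a $b$-tuple with the same lower probability and the same box values as $R_a(w)$.

In a finitely branching model, the minimisers can be chosen among actual successors, so the same induction gives the trees without continuity or compactness. A tree of height at most $n$ and branching at most $nb$ has $2^{2^{O(n)}}$ nodes.
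\end{proof}

\section{Expressivity}\label{sec:express}

Suppose that $\Val$ contains disjoint sets $D$, $G$, $G'=\{g'\mid g\in G\}$ and $\{o\}$. We call the members of $G$ \emph{probes}, and $g'$ the \emph{twin} of $g$. Consider the premises
\begin{equation}\label{eq:twins}
\neg\Box\Prob(D),\qquad\Box\big(\Prob(\{g\})\leftrightarrow\Prob(\{g'\})\big)\quad(g\in G).
\end{equation}
Given a world with lower probability $\nu$, associate with each probe the function
\[
B_g(K)=\nu(K\cup\{g\})\qquad(K\subseteq D).
\]
A single value $B_g(K)$ is expressed by $\Box\Prob(K\cup\{g\})$. The next theorem lets us constrain all these values at once.

\begin{theorem}[Quantification over events]\label{thm:events}\leavevmode
\begin{enumerate}
\item Suppose that \eqref{eq:twins} has value $1$ at a world $w$ of a $2$-monotone model. Then each $B_g$ is non-negative, monotone and supermodular. For every $K\subseteq D$, the closure of $\{\mu_u\mid u\in R(w)\}$ contains a measure $\mu$ with $\mu(\{g\})=B_g(K)$ for all $g\in G$.
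\item Let $(B_g)_{g\in G}$ be totally monotone functions on $2^D$ with $2\sum_gB_g(D)\le1$. Then there is an $\infty$-monotone model with $W=2^D$ and $R=W\times W$ in which \eqref{eq:twins} has value $1$, the associated functions are the given ones, and $\mu_K(\{g\})=B_g(K)$ for all $K\in W$ and $g\in G$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The first premise gives $R(w)\ne\varnothing$ and $\nu(D)=0$. The properties of $B_g$ are inherited from $\nu$. Let $\mathcal P$ be the closure in the statement. By compactness, some $\mu\in\mathcal P$ has $\mu(K\cup G)=\nu(K\cup G)$.

Call $X$ \emph{tight} if $\mu(X)=\nu(X)$. As is well known~\cite{Shapley}, tight sets are closed under intersection: for tight $X$ and $Y$,
\[
\mu(X\cap Y)+\mu(X\cup Y)=\nu(X)+\nu(Y)\le\nu(X\cap Y)+\nu(X\cup Y),
\]
and $\nu\le\mu$.

Replacing any probes in $K\cup G$ by their twins changes its measure under no member of $\mathcal P$. Hence all sets obtained in this way are tight. Intersecting $K\cup G$ with $K\cup G'$ shows that $K$ is tight. Intersecting it with $K\cup\{g\}\cup(G'\setminus\{g'\})$ shows that $K\cup\{g\}$ is tight. Since $\nu(K)=0$, we obtain $\mu(\{g\})=\nu(K\cup\{g\})-\nu(K)=B_g(K)$.

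(2) Let $m_g$ be the masses of $B_g$. Let $\nu$ be the belief function that puts mass $m_g(Y)$ on each of $Y\cup\{g\}$ and $Y\cup\{g'\}$, and the remaining mass on $\{o\}$. Following Dempster~\cite{Dempster}, we obtain measures by moving the mass of each set to one of its points. To define $\mu_K$, move the mass of $Y\cup\{g\}$ to $g$ if $Y\subseteq K$, and to a point of $Y\setminus K$ otherwise. Treat $Y\cup\{g'\}$ in the same way.

Then $\mu_K\ge\nu$ and $\mu_K(\{g\})=\mu_K(\{g'\})=B_g(K)$. If $X\cap D=K$, the mass of a set lands in $X$ exactly when the set is contained in $X$, so $\mu_K(X)=\nu(X)$. Therefore $\nu=\min_K\mu_K$. Finally, $\nu(D)=0$ and $\nu(K\cup\{g\})=B_g(K)$.
\end{proof}

Thus a closed condition on the probabilities of the probes, placed under $\Box$, holds of $(B_g(K))_{g\in G}$ for \emph{every} event $K\subseteq D$. We can also control the form of each $B_g$ with few equations. Say that $B:2^D\to\mathbb R$ \emph{splits along} $X$ if $B(X)+B(D\setminus X)=B(D)$.

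\begin{lemma}\label{lem:split}
Let $B:2^D\to\mathbb R$ be supermodular.
\begin{enumerate}
\item If $B$ is monotone and $B(X)=B(D)$, then $B(K)=B(K\cap X)$ for all $K$.
\item If $B(\varnothing)=0$ and $B$ splits along every member of a family $\mathcal X$, then $B(K)=\sum_TB(K\cap T)$, where $T$ ranges over the atoms of the algebra generated by $\mathcal X$. This also holds for submodular $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Supermodularity gives
\[
B(K)+B(X)\le B(K\cap X)+B(K\cup X),\qquad B(K\cup X)+B(D\setminus X)\le B(K\setminus X)+B(D).
\]
The first inequality and monotonicity yield (1). If $B$ splits along $X$, their sum yields $B(K)\le B(K\cap X)+B(K\setminus X)$. The reverse inequality holds because $B(\varnothing)=0$. Apply this equality to each $X\in\mathcal X$ in turn. For submodular $B$, consider $-B$.
\end{proof}

\begin{remark}
Probability logics with explicit quantifiers over events are studied by Speranski~\cite{Speranski}. Here the quantifier is supplied by a frame condition. By Lemma~\ref{lem:split}(1), we can also prescribe the part of the quantified event on which each $B_g$ depends. This is the mechanism of the dependency quantified formulas of Peterson and Reif~\cite{PR}, now with exponentially many universal Boolean variables, one for each point of $D$.
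\end{remark}

\section{Decidability and complexity}\label{sec:complexity}

We start from two known complete problems. Satisfiability of a 3CNF whose clauses are listed by a Boolean circuit is $\mathsf{NEXP}$-complete~\cite[Ch.~20]{Papadimitriou}. Solvability in $[-\frac18,\frac18]$ of a system of equations $u=\frac18$, $u+v=w$ and $uv=w$ listed by Boolean circuits is complete for $\text{succ-}\exists\mathbb R$~\cite{ZBL}. The latter class equals nondeterministic exponential time on real RAMs~\cite[Lemma~2]{BDLZ}. Padding puts both results in the form we need.

\begin{lemma}\label{lem:systems}
Let $L\in\NEEXP_\real$. There are finitely many relations $\mathcal R_i\subseteq\mathbb R^3$, each a positive Boolean combination of non-strict integer polynomial inequalities of degree at most two, with the following property. Every input $x$ determines a length $\ell=2^{\mathrm{poly}(|x|)}$ and sets $C_i(x)$ of triples of binary strings of length $\ell$ such that:
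\begin{enumerate}
\item membership in $C_i(x)$ is recognised by a nondeterministic Turing machine in time $2^{\mathrm{poly}(|x|)}$;
\item $x\in L$ iff there are $u_1,u_2,u_3:\{0,1\}^\ell\to\mathbb R$ with $(u_1(s_1),u_2(s_2),u_3(s_3))\in\mathcal R_i$ for all $i$ and all $(s_1,s_2,s_3)\in C_i(x)$.
\end{enumerate}
If $L\in\NEEXP$, the inequalities can be taken linear.
\end{lemma}

\begin{proof}
Pad $x$ to exponential length and apply the appropriate completeness result. In exponential time we obtain circuits listing a system of clauses or equations. Its variables can be named by strings of a common length $\ell$. Take one relation for each kind of clause or equation and, in the real case, one for the bound $|u|\le\frac18$. A clause such as $p\vee\neg q\vee r$ becomes $u_1\ge1\vee u_2\le-1\vee u_3\ge1$. Finally, impose the relation $u_1=u_2=u_3$ on all triples $(s,s,s)$, which makes the three functions equal. To recognise a listed triple, compute the circuits and guess its index in the list.
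\end{proof}

\begin{theorem}\label{thm:hard}
Let $\mathbb F$ be any class of $2$-monotone frames that contains all finite $\infty$-monotone frames whose relations are $W\times W$. Entailment over $\mathbb F$ is $\coNEEXP$-hard for $\Ladd$ and $\coNEEXP_\real$-hard for $\Lmult$. Formulas of modal depth one, with one modality and no constants, suffice.
\end{theorem}

\begin{proof}
Fix $L$ as in Lemma~\ref{lem:systems}. Given $x$, we construct $\Gamma$ and $\chi$ such that $x\in L$ iff $\Gamma$ does not entail $\chi$ over $\mathbb F$.

\emph{Computations as events.} We apply the standard simulation of machines by tiles~\cite{vEB} to the machine of Lemma~\ref{lem:systems}(1). It provides an alphabet $\Sigma\supseteq\{0,1\}$ and sets of allowed horizontal and vertical pairs of letters, all independent of $x$. Take a sufficiently large $N=2^{\mathrm{poly}(|x|)}$ and let
\[
D=\{0,\dots,N-1\}^2\times\Sigma,
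\]
coded in binary. A \emph{picture} is a subset of $D$ with exactly one letter in each position. A \emph{tiling} is a picture in which all adjacent pairs are allowed.

The bottom row holds the input of the machine. Divide it into blocks of length $\ell$, numbered from $0$. For $r=1,2,3$, let $X_r\subseteq D$ consist of the points whose position is in block $r$. For each $i$, let $U_i\subseteq D$ consist of the points that violate the boundary conditions. These say that block $0$ contains the initial state, $i$ and $x$, padded with blanks; that blocks $1,2,3$ contain bits and later blocks are blank; that no head crosses a side border; and that the top left cell is accepting. The sets $X_r$ and $U_i$ are definable, and
\begin{equation}\label{eq:tiling}
C_i(x)=\{\text{triples written in blocks }1,2,3\text{ of a tiling disjoint from }U_i\}.
\end{equation}

A \emph{bad pair} is either a \emph{clash}, that is, two different letters in one position, or a forbidden pair of letters in adjacent positions. Order each clash by its letters and each other pair by its positions. Group the bad pairs by their two letters, by their direction and, for adjacent positions, by the parity of the first position in that direction. The number of groups is independent of $x$, and the pairs in one group are disjoint.

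For a group $M$, let $M^1$ and $M^2$ be the sets of first and second members of its pairs. Let $M[t]$ be the union of those pairs whose first position has $t$-th binary digit $1$. These sets are definable, because each digit of $j-1$ is given by a short formula in the digits of $j$.

\emph{The formulas.} Use the probes $\un$, $\sz$ and $\ct$, a probe $i$ for each $\mathcal R_i$, a probe $M$ for each group, and probes $r^+,r^-$ for $r=1,2,3$. The set $\Gamma$ contains \eqref{eq:twins} and formulas stating:
\begin{itemize}
\item[(A1)] $B_\un(\varnothing)=B_\un(D)$, $B_\sz(\varnothing)=B_\sz(D)$ and $B_{r^\pm}(X_r)=B_{r^\pm}(D)$;
\item[(A2)] $B_i(D\setminus U_i)=0$;
\item[(A3)] $B_M(D\setminus M^1)=B_M(D\setminus M^2)=0$, and $B_M$ splits along $M^1\cup M^2$ and along each $M[t]$;
\item[(A4)] $B_\ct(\varnothing)=0$, $B_\ct(D)=|\Sigma|\cdot B_\sz(D)$, and $B_\ct$ splits along $D\cap p$ for each propositional variable $p$.
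\end{itemize}
Write $v_g$ for $\Prob(\{g\})$. Let $\mathcal R_i^*$ result from $\mathcal R_i$ by substituting $(v_{r^+}-v_{r^-})/v_\un$ for its $r$-th argument and clearing denominators. The set $\Gamma$ also contains the following conditions, each under one $\Box$:
\begin{itemize}
\item[(B1)] $v_M\ge v_\un$ for some group $M$ of clashes, or $v_\ct\le v_\sz$;
\item[(B2)] for each $i$: $v_M\ge v_\un$ for some group $M$, or $v_i\ge v_\un$, or $v_\ct+v_\un\le v_\sz$, or $\mathcal R_i^*$.
\end{itemize}
The conclusion $\chi$ is $\neg\Box v_\un$.

To write these conditions as formulas, move negative terms across. Each side of a comparison is then a sum of at most $\kappa$ non-constant monomials with coefficient $1$, for some $\kappa\ge2$ independent of $x$. For each probe, add to $\Gamma$ the formula $\Box((v_g\oplus\dots\oplus v_g)\to\neg v_g)$ with $\kappa-1$ summands. It says that $v_g\le1/\kappa$ at all successors, so that $B_g\le1/\kappa$ by Theorem~\ref{thm:events}(1). Hence $\oplus$ computes all our sums exactly, and the conditions can be written with $\neg$, $\to$, $\wedge$, $\vee$ and $\bullet$. If the $\mathcal R_i$ are linear, $\bullet$ is not needed. The construction takes polynomial time.

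\emph{A countermodel yields a solution.} Suppose that $\Gamma$ has value $1$ and $\chi$ does not, at a world of a $2$-monotone model. By (A1), $B_\un$ and $B_\sz$ are constants $\delta$ and $c$. The failure of $\chi$ gives $\delta>0$. Conditions (B1) and (B2) are closed. By Theorem~\ref{thm:events}(1), they hold with $v_g=B_g(K)$ for every $K\subseteq D$.

The algebra generated by $M^1\cup M^2$ and the sets $M[t]$ has as atoms the pairs of $M$ and, if non-empty, the rest of $D$. If $K$ contains no pair of $M$, its intersection with each atom misses $M^1$ or misses $M^2$. So (A3) and Lemma~\ref{lem:split}(2) give $B_M(K)=0$ for such $K$.

A picture $K$ contains no clash, so (B1) gives $B_\ct(K)\le c$. Cyclically permuting the letters of $K$ produces a partition of $D$ into $|\Sigma|$ pictures. By (A4) and Lemma~\ref{lem:split}(2), $B_\ct$ is additive with total $|\Sigma|c$. Hence $B_\ct(K)=c$ for every picture $K$.

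Let $K_{r,s}\subseteq X_r$ be the string $s$ written in block $r$, and put
\[
u_r(s)=\big(B_{r^+}(K_{r,s})-B_{r^-}(K_{r,s})\big)/\delta.
\]
Given $(s_1,s_2,s_3)\in C_i(x)$, choose a tiling $K$ for it by \eqref{eq:tiling}. Then $B_M(K)=0$ for all $M$, $B_i(K)=0$ by (A2), and $B_\ct(K)=c$. Only the last alternative of (B2) remains. By (A1) and Lemma~\ref{lem:split}(1), $B_{r^\pm}(K)=B_{r^\pm}(K_{r,s_r})$. So this alternative says that $(u_1(s_1),u_2(s_2),u_3(s_3))\in\mathcal R_i$. Thus $x\in L$.

\emph{A solution yields a countermodel.} Let $u_1,u_2,u_3$ be a solution. For $\delta>0$, set
\begin{gather*}
B_\un=\delta,\qquad B_\sz=\delta N^2,\qquad B_\ct(K)=\delta|K|,\qquad B_i(K)=\delta|K\cap U_i|,\\
B_M(K)=\delta\cdot(\text{the number of pairs of }M\text{ contained in }K).
\end{gather*}
Consider the function on $2^{X_r}$ that maps each $K_{r,s}$ to $u_r(s)$ and all other sets to $0$. By (F2), it is a difference $f_r^+-f_r^-$ of totally monotone functions. Set $B_{r^\pm}(K)=\delta f_r^\pm(K\cap X_r)$.

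All these functions are totally monotone and satisfy (A1)--(A4). Choose $\delta$ so small that $2\sum_gB_g(D)\le1$ and every $B_g(D)\le1/\kappa$. Theorem~\ref{thm:events}(2) gives a model on a frame in $\mathbb F$, in which $\chi$ has value $1-\delta$.

It remains to check (B1) and (B2) at each world $K$. If $K$ has no clash, then $|K|\le N^2$, which gives (B1). If the first three alternatives of (B2) fail, then $K$ has no bad pair, misses $U_i$, and has at least $N^2$ points. So $K$ is a tiling, its blocks carry a triple in $C_i(x)$ by \eqref{eq:tiling}, and $\mathcal R_i^*$ holds.
\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le k\le\infty$.
\begin{enumerate}
\item Entailment in $\Ladd$ over $k$-monotone frames is $\coNEEXP$-complete.
\item Entailment in $\Lmult$ over $k$-monotone frames, and entailment in $\Lfull$ over finitely branching $k$-monotone frames, are $\coNEEXP_\real$-complete.
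\end{enumerate}
\end{theorem}

\begin{proof}
Hardness follows from Theorem~\ref{thm:hard}. By Proposition~\ref{prop:trees}, it suffices to search for a countermodel with doubly exponentially many worlds. A real RAM guesses the relations and the measures, evaluates the formulas, and checks the at most $3^{|\Val|}$ inequalities (F1) for each lower probability. This proves (2).

For (1), guess only the relations. Introduce unknowns for the measures, the lower probabilities and the values of subformulas at all worlds. For every minimum in their defining equations, guess an argument that attains it. What remains is a rational linear system of doubly exponential size, with one strict inequality for $\chi$. Its solvability is decidable in time polynomial in that size.
\end{proof}

Without the frame condition, entailment in $\Ladd$ at modal depth one is in $\mathsf{coNP}$. A countermodel then needs only one successor for each boxed subformula, and each measure can be given polynomial support~\cite{FHM}. After guessing the supports, the linear system above has polynomial size. Restricting to the frames of the single axiom \eqref{eq:axiom} therefore takes this fragment from $\mathsf{coNP}$ to $\coNEEXP$-complete.

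\section{Complexity of coherence}\label{sec:coherence}

The proof of Theorem~\ref{thm:hard} uses compound formulas under the box. The logics of~\cite{HP,Marchioni} have no such formulas. They correspond to the fragment $\Llow$, built by $\neg$ and $\to$ from constants and formulas $\Box_a\Prob(\alpha)$. Its simplest problem is \emph{$k$-coherence}: given Boolean terms $\alpha_i$ and rationals $r_i$ in binary, is there a $k$-monotone capacity $\nu$ on $2^\Val$ with $\nu(\alpha_i)=r_i$ for all $i$?

\begin{remark}
Extension of partial functions to submodular functions, on an explicitly listed ground set, is studied in~\cite{SV,BK}. Our ground set is exponentially large, but the list of prescribed values is still explicit. We must therefore control an exponentially long tape with polynomially many values. The rule gadget below adapts an idea of Seshadhri and Vondr\'ak~\cite[Section~3.2]{SV}, who add two coordinates and give the resulting layers different slopes.
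\end{remark}

A \emph{polymatroid} is a monotone submodular function $f$ with $f(\varnothing)=0$. Its \emph{increments} are the numbers $f(X\cup\{c\})-f(X)$. For $f(\Omega)>0$, the formula $\nu(X)=1-f(\Omega\setminus X)/f(\Omega)$ gives a bijection between polymatroids on $\Omega$ with that total and $2$-monotone capacities on $2^\Omega$. So we may work with polymatroids.

Fix a finite set $J$ and a family $\mathcal S\subseteq2^J$ that contains $\varnothing$, is closed under complement and separates the points of $J$. A \emph{face} in a set $C$ is a map
\[
\rho:2^J\to2^C,\qquad\rho(y)=\rho(\varnothing)\cup\bigcup_{j\in y}\pi(j),
\]
where $\rho(\varnothing)$ and the sets $\pi(j)$ are pairwise disjoint, and all $\pi(j)$ have the same size $d_\rho\in\{1,2,3\}$. A set function $F$ \emph{links} two faces $\sigma,\tau$ if $F(\sigma(y))-F(\tau(y))$ does not depend on $y$. We show that $O(|\mathcal S|)$ prescribed values can enforce a link.

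Let $(\sigma_l,\tau_l)_{l\in\Lambda}$ be a non-empty finite family of pairs of distinct faces in a finite set $C$. Let $\Omega$ consist of $C$, a copy $J^l$ of $J$ for each $l$, two \emph{keys} $(l,\sigma_l)$ and $(l,\tau_l)$ for each $l$, and one more point $*$. Write $y^l$ for the copy of $y\subseteq J$ in $J^l$. Let $\mathcal N$ consist of $\Omega$ and, for each key $e=(l,\rho)$, the sets
\begin{align}
&\{e\}\cup P^l,\quad\{e\}\cup\rho(P),\quad\{e\}\cup P^l\cup\rho(P)&&(P\in\mathcal S),\label{eq:low}\\
&\{*\}\cup P^l,\quad\{*\}\cup\rho(P),\quad\{*,e\}\cup P^l,\quad\{*,e\}\cup\rho(P)&&(P\in\{\varnothing,J\}).\label{eq:high}
\end{align}
A key behaves like a one-time pad: it is independent of the face and of the copy, but it makes each determine the other.

\begin{lemma}\label{lem:links}
Let $F$ be a polymatroid on $C$ that links all the pairs, and let $b$ be an integer greater than $(|\Lambda|+1)F(C)$ and $|C|+3|\Lambda||J|$. There is a polymatroid $F^*$ on $\Omega$ such that:
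\begin{enumerate}
\item $F^*(K\cup\{*\})=9b^2+F(K)$ for $K\subseteq C$;
\item the values of $F^*$ on $\mathcal N$ are fixed polynomials in $b$, $d_\rho$, $|P|$, $F(\rho(\varnothing))$ and $F(\rho(J))$;
\item if a polymatroid $f$ on $\Omega$ agrees with $F^*$ on $\mathcal N$, then $K\mapsto f(K\cup\{*\})$ links all the pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an auxiliary construction. Let $A$ be a polymatroid on $C$, and let $A_l$ be polymatroids on $J$ such that $A_l(y)-A(\rho(y))$ is monotone in $y$ for each key $(l,\rho)$. For $X=K\cup\bigcup_l(z_l)^l$, with $K\subseteq C$ and $z_l\subseteq J$, and for $e=(l,\rho)$, put
\[
H(X)=A(K)+\sum_mA_m(z_m),\qquad H_e(X)=A(K\cup\rho(z_l))-A(\rho(\varnothing))+\sum_{m\ne l}A_m(z_m).
\]
Both are polymatroids, since composition with a union-preserving map preserves the class of monotone submodular functions. Each increment of $H_e$ is at most the corresponding increment of $H$. For points of $C$, this follows from the submodularity and monotonicity of $A$. For $j\in J^l$, the increment is at most $A(\rho(z_l\cup\{j\}))-A(\rho(z_l))$, and hence at most that of $A_l$. In particular, $H_e\le H$.

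Suppose that $H<b$. For a set $Y$ of keys, define
\[
\Phi(X\cup Y)=\begin{cases}H(X)&\text{if }Y=\varnothing,\\2b+H_e(X)&\text{if }Y=\{e\},\\3b&\text{if }|Y|\ge2.\end{cases}
\]
This function is monotone. Its second differences involving at most one key are non-positive by the previous paragraph. For two keys, the required inequalities are $4b+H_e+H_{e'}\ge3b+H$ and $6b\ge5b+H_e$, which hold as well. So $\Phi$ is a polymatroid.

We use the construction twice. Let $\Phi^1$ come from $A=F$ and $A_l(y)=F(\sigma_l(y))-F(\sigma_l(\varnothing))$. Let $\Phi^0$ come from $A(K)=|K|$ and $A_l(y)=3|y|$. An increment of $\Phi^0$ is an integer. It is zero only if two keys are already present, or if exactly one key $(l,\rho)$ is present and the added point lies in $C\cup J^l$ and leaves $K\cup\rho(z_l)$ unchanged. In both cases the increment of $\Phi^1$ is also zero. Since $0\le\Phi^1\le3b$, the function $3b\Phi^0-\Phi^1$ is monotone. It follows that
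\[
F^*(Z)=3b\,\Phi^0(Z),\qquad F^*(Z\cup\{*\})=9b^2+\Phi^1(Z)\qquad(*\notin Z)
\]
defines a polymatroid, and (1) holds.

We have $F^*(\Omega)=9b^2+3b$, and all three sets in \eqref{eq:low} have value $6b^2+3bd_\rho|P|$. Put $q=F(\rho(P))-F(\rho(\varnothing))$. The four sets in \eqref{eq:high} have values $9b^2$ plus, respectively, $q$, $F(\rho(P))$, $2b+q$ and $2b+q$. This proves (2).

For (3), fix $e=(l,\rho)$ and consider the submodular functions
\[
f_1(y)=f(\{e\}\cup y^l),\qquad f_2(y)=f(\{e\}\cup\rho(y)),\qquad f_3(y)=f(\{e\}\cup y^l\cup\rho(y)).
\]
By the values on \eqref{eq:low}, each $f_i-6b^2$ vanishes at $\varnothing$ and splits along every $P\in\mathcal S$. It is therefore additive, by Lemma~\ref{lem:split}(2). So $f_3-f_1$ and $f_3-f_2$ are additive, non-negative and zero at $J$, whence $f_1=f_2=f_3$. Zero increments remain zero when $*$ is added, and therefore
\begin{equation}\label{eq:same}
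f(\{*,e\}\cup y^l)=f(\{*,e\}\cup\rho(y))\qquad\text{for all }y\subseteq J.
\end{equation}
The increment from adding $e$ to $\{*\}\cup y^l$ is non-increasing in $y$. By the values on \eqref{eq:high}, it is the same at $\varnothing$ and at $J$, so it is constant. The same holds for $\{*\}\cup\rho(y)$. With \eqref{eq:same}, this shows that $f(\{*\}\cup\rho(y))-f(\{*\}\cup y^l)$ is constant. Comparing $\rho=\sigma_l$ with $\rho=\tau_l$ proves (3).
\end{proof}

\begin{theorem}\label{thm:coherence}
For every fixed $2\le k<\infty$, both $k$-coherence and entailment in $\Llow$ over $k$-monotone frames are $\EEXP$-complete.
\end{theorem}

\begin{proof}
We first prove hardness of $2$-coherence. Every language in $\EEXP$ is accepted by an alternating machine in exponential space~\cite{CKS}. Fix such a machine with states $Q$ and alphabet $\Theta$, where $|\Theta|\ge2$. We may assume that it has one accepting state $q_+$, that every other state has two transitions for each scanned letter, and that it rejects by looping. For a given input, take a sufficiently long circular tape of length $N=2^n$, with $n$ polynomial in the input length. The head stays in position $0$ and the tape rotates.

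\emph{Rules.} Let $C_0=Q\cup(\mathbb Z_N\times\Theta)$. A configuration is a subset of $C_0$ with one state and one letter in each position. Let $J=(\mathbb Z_N\setminus\{0\})\times\Theta$. Let $\mathcal S$ consist of $\varnothing$, the sets given by one binary digit of the position or by one letter, and their complements. For $q\in Q$, $\gamma\in\Theta$ and $d\in\{-1,0,1\}$, define the face
\[
[q,\gamma,d](y)=\{q,(d,\gamma)\}\cup\{(j+d,\gamma')\mid(j,\gamma')\in y\}.
\]
Whether this set is a configuration depends only on $y$, and it is not one for $y\in\{\varnothing,J\}$.

A \emph{rule} is a quadruple $(\sigma_t)_{t\subseteq\{1,2\}}$ of such faces. A set function $F$ \emph{obeys} it if
\[
F(\sigma_\varnothing(y))+F(\sigma_{\{1,2\}}(y))\le F(\sigma_{\{1\}}(y))+F(\sigma_{\{2\}}(y))\qquad\text{for all }y\subseteq J.
\]
We write the rule as $\sigma_\varnothing+\sigma_{\{1,2\}}\le\sigma_{\{1\}}+\sigma_{\{2\}}$. For each $\sigma=[q,\gamma,0]$, take the following rules. In the first two cases, $\sigma'$ and $\sigma''$ are the faces that describe the two successor configurations.
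\begin{itemize}
\item If $q$ is existential: $\sigma+\sigma\le\sigma'+\sigma'$ and $\sigma+\sigma\le\sigma''+\sigma''$.
\item If $q$ is universal: $\sigma+[q_+,\gamma,0]\le\sigma'+\sigma''$.
\item If $q=q_+$: $\sigma+\sigma\le\sigma'+\sigma'$ and its converse, where $\sigma'=[q_+,\text{blank},1]$.
\end{itemize}
Let $K_0$ be the initial configuration and $K_+$ the configuration with state $q_+$ and blank tape. Suppose that $F$ obeys the rules. By the last case, $F$ has value $F(K_+)$ on all configurations with state $q_+$. By induction on acceptance,
\begin{equation}\label{eq:accept}
F(K)\le F(K_+)\quad\text{for every configuration }K\text{ from which the machine accepts.}
\end{equation}
On the other hand, let $h_1$ be $1$ on the configurations from which the machine does not accept, and $0$ on all other sets. Then $h_1$ obeys the rules, and so does $h_0=0$.

\emph{From rules to links.} Put $\theta(i)=i(2|C_0|+4-i)$. On $\{0,\dots,|C_0|\}$, its first differences are at least $5$ and its second differences are $-2$. For $h\in\{h_0,h_1\}$, the function $F_h(K)=\theta(|K|)+h(K)$ is therefore a polymatroid on $C_0$ with increments at least $4$. It obeys the rules, because the four sets in a rule have equal size.

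For each rule, take a new set consisting of two points $1,2$ and three copies $J_0,J_1,J_2$ of $J$. For $t\subseteq\{1,2\}$, $y\subseteq J$ with copies $y_i\subseteq J_i$, and $z\subseteq J_1\cup J_2$, assign to $t\cup y_0\cup z$ the value
\[
F_h(\sigma_t(y))-\theta(2)+2|t|(|J|+1-|y|)+2|z|.
\]
This function vanishes at $\varnothing$ and is monotone. It is also submodular. For two points of $J_0$, this follows from the submodularity of $F_h$. For the points $1,2$, it is the rule. For a point of $J_0$ and one of $1,2$, the function $h$ contributes at most $2$ to the second difference, and the term $-2|t||y|$ contributes $-2$. All other second differences vanish.

Let $C$ be the disjoint union of $C_0$ and these new sets. Extend $F_h$ to $C$ by adding the values on the components. For each rule, define faces in its component by
\[
\tau_t(y)=t\cup y_0\cup\bigcup_{i\in t}y_i.
\]
Then $F_h$ links $\sigma_t$ and $\tau_t$, since $F=F_h$ satisfies
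\begin{equation}\label{eq:offset}
F(\sigma_t(y))-F(\tau_t(y))=\theta(2)-2|t|(|J|+1).
\end{equation}
Conversely, every submodular $F$ that satisfies \eqref{eq:offset} obeys the rule. Indeed, $\tau_{\{1\}}(y)$ and $\tau_{\{2\}}(y)$ have intersection $\tau_\varnothing(y)$ and union $\tau_{\{1,2\}}(y)$, and the constants cancel.

\emph{The prescribed values.} Apply Lemma~\ref{lem:links} to all pairs $(\sigma_t,\tau_t)$, using one $b$ with polynomially many digits for both $h_0$ and $h_1$. By part (2), $F_{h_0}^*$ and $F_{h_1}^*$ agree on $\mathcal N$. Prescribe these common values, together with
\[
f(K_+\cup\{*\})=9b^2+\theta(N+1),\qquad f(K_0\cup\{*\})=9b^2+\theta(N+1)+1.
\]
There are $O(n)$ prescribed sets. Under the binary coding of $\Omega$ they are definable, and their sizes and values are computable in polynomial time.

If the machine rejects, $F_{h_1}^*$ has the prescribed values. Conversely, let a polymatroid $f$ have them, and put $F(K)=f(K\cup\{*\})-9b^2$. Then \eqref{eq:offset} holds at $y=\varnothing$ by the values on \eqref{eq:high}, and at all $y$ by Lemma~\ref{lem:links}(3). So $F$ obeys the rules. As $F(K_0)>F(K_+)$, the machine rejects, by \eqref{eq:accept}.

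Now pass to capacities, including $\nu(\varnothing)=0$ and $\nu(\Omega)=1$ in the list. A capacity on $2^\Omega$ extends to $2^\Val$ by $X\mapsto\nu(X\cap\Omega)$. Since $\EEXP$ is closed under complement, $2$-coherence is $\EEXP$-hard.

\emph{Larger $k$.} Let $(X_i,r_i)$ be the list just obtained. Add a set $A$ of $k-2\ge1$ new points, and define on subsets of $\Omega\cup A$
\[
T(X)=2^k\sum_{a\in A}\sum_{j=1}^k\binom{|X\setminus\{a\}|}{j},\qquad\lambda=T(\Omega\cup A)+1.
\]
For $1\le|Y|\le k$, we have $\Delta_YT=0$ if $A\subseteq Y$, and $\Delta_YT\ge2^k$ otherwise. For $t\subseteq A$, prescribe for $X_i\cup t$ the value $(T(X_i\cup t)+r_i)/\lambda$ if $t=A$, and $T(X_i\cup t)/\lambda$ otherwise. These values are computable from the sizes $|X_i|$.

Suppose that a $2$-monotone $\nu$ extends the old list. Let $\nu'(X)$ be $\nu(X\setminus A)$ if $A\subseteq X$ and $0$ otherwise. For $1\le|Y|\le k$, the difference $\Delta_Y\nu'$ is at least $-2^k$. If $A\subseteq Y$, it is a difference of $\nu$ of order at most two, and so is non-negative. By (F1), $(T+\nu')/\lambda$ is a $k$-monotone capacity, and it extends the new list. Conversely, if a $k$-monotone $\eta$ extends the new list, then $\lambda\Delta_A\eta$ is monotone and supermodular on $2^\Omega$ and extends the old one. So $k$-coherence is $\EEXP$-hard.

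\emph{Entailment and upper bounds.} By (F3), a list $(\alpha_i,r_i)$ is $k$-coherent iff the formulas $\Box\Prob(\alpha_i)\leftrightarrow r_i$ and $\neg\Box\Prob(\varnothing)$ do not entail $0$ over $k$-monotone frames. It therefore remains to decide entailment in $\Llow$ in $\EEXP$. By (F3) again, a countermodel amounts to a choice, for each index, of either no successors or a $k$-monotone capacity on $2^\Val$. Run through the exponentially many choices of the indices without successors and of the linear case of each implication. By (F1), each choice leaves a linear system of doubly exponential size.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Requiring lower probabilities to be convex capacities or belief functions turns the box of {\L}ukasiewicz modal probabilistic logic into a quantifier over events. Additive local consequence becomes $\coNEEXP$-complete, and multiplication raises it to the real analogue of that class. For finite $k$, doubly exponential time is already needed to check a list of values for coherence. That lower bound does not depend on many-valued connectives, so it also applies to the linear inequality language of~\cite{FHM,HP} interpreted over $k$-monotone capacities.

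Three questions remain. First, for formulas with $\to_\Pi$ over infinitely branching $k$-monotone frames, we have only the lower bound. Second, Theorem~\ref{thm:hard} covers transitive and Euclidean frames, but our upper bounds do not address these conditions. Third, our modal reduction uses sets of measures that need not span all the measures dominating their lower probability. Requiring that they do would make lower expectations Choquet integrals, and we do not know the complexity of the resulting modal logic.

\end{document}
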